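\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\bm{w}}
\newcommand{\LD}{L_{\mathcal D}}
\newcommand{\LS}{L_{\mathcal S}}
\newcommand{\PS}{P_{\mathcal S}}

\title{Weighted Sharpness Revisited:\\ Tight Generalization Bounds and a Critical Weight of $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Sharpness-Aware Minimization (WSAM) adds the sharpness to the training loss with weight $\gamma/(1-\gamma)$. Its known generalization bound needs a hypothesis on the unknown population loss. For every $\gamma\ne1/2$ it also contains a term of order $\sqrt{d\log(em/d)/m}$, where $d$ is the VC dimension and $m$ the sample size. We remove the hypothesis and determine the true order of this term for every $\gamma$. It is $\sqrt{d/m}$ for $\gamma<1/3$, drops to the fast rate $d\log(em/d)/m$ for $1/3\le\gamma<1/2$ without any noise condition, and disappears for $\gamma\ge1/2$. Matching lower bounds hold for each fixed $\gamma$. We also find the exact cost of a constant radius in the convex regret bound of WSAM, with or without momentum.
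\end{abstract}

\section{Introduction}
Sharpness-Aware Minimization (SAM) \cite{sam} trains a model against the worst perturbation of its parameters $\w\in\R^n$. For a loss $L$ and a radius $\rho>0$, write $L^{SAM}(\w)=\max_{\|\bm\delta\|\le\rho}L(\w+\bm\delta)$. The difference $L^{SAM}-L$ is called the sharpness. Yue et al.\ \cite{wsam} proposed to give it an adjustable weight:
\begin{equation}\label{eq:wsam}
L^{WSAM}=L+\lambda\,(L^{SAM}-L),\qquad \lambda=\frac{\gamma}{1-\gamma},\quad\gamma\in[0,1).
\end{equation}

Their generalization theorem concerns binary classifiers of VC dimension $d$ under the 0-1 loss. It assumes that the population loss satisfies $\LD(\w)\le\E_{\bm\epsilon\sim N(\bm0,\rho^2\mathbb I)}\LD(\w+\bm\epsilon)$. It then bounds $\LD(\w)-\LS^{WSAM}(\w)$, with probability $1-\delta$ over a sample $\mathcal S$ of size $m$, by
\begin{equation}\label{eq:old}
2|1-\lambda|\sqrt{\frac{8d\log\frac{em}{d}+2\log\frac4\delta}{m}}
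+\lambda\sqrt{\frac{n\log\Big(1+\frac{\|\w\|^2}{\rho^2}\big(1+\sqrt{\frac{\log m}{n}}\big)^2\Big)+4\log\frac m\delta+8\log(6m+3n)}{m-1}}.
\end{equation}
This is a weighted sum of a VC bound for $\LS$ and a PAC-Bayes bound for $\LS^{SAM}$.

Treating the two losses separately misses a cancellation. If a small ball contains a classifier that is lucky on the sample, it typically contains one that is almost equally unlucky, and the sharpness sees the latter. In \eqref{eq:wsam} the two enter with weights $1-\lambda$ and $\lambda$, so they balance at $\lambda=1/2$, that is, at $\gamma=1/3$. We prove that this happens for every VC class and every distribution. Our results are the following.
\begin{itemize}
\item The main result, Theorem~\ref{th:gen}, needs no hypothesis on $\LD$ and replaces the first term of \eqref{eq:old} by
\[
O\Big((1-2\lambda)_+\sqrt{d/m}+(1-\lambda)_+\,d\log(em/d)/m\Big).
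\]
On $1/3\le\gamma<1/2$ this squares the earlier rate (Table~\ref{tab:rates}). For no choice of parameters does the new remainder exceed an absolute multiple of \eqref{eq:old}.
\item Theorem~\ref{th:lower} gives matching lower bounds. For each fixed $\gamma$, including $\gamma=1/3$, the worst-case gap is therefore known up to a constant factor.
\item Yue et al.\ ask how WSAM converges when $\rho$ is constant. For smooth convex losses, Theorem~\ref{th:regret} gives the worst-case limiting regret per step, with its exact constant. Their bound is linear in $\rho$. Without momentum, the true value is quadratic in $\rho$ for $0<\gamma\le1/2$, and linear only for $\gamma>1/2$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Order of the VC term for fixed $\gamma$. Both bounds also contain a norm-based term.}\label{tab:rates}
\medskip
\begin{tabular}{ccc}
\toprule
Weight & Yue et al.\ \cite{wsam} & This paper (tight)\\
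\midrule
$0\le\gamma<1/3$ & $\sqrt{d\log(em/d)/m}$ & $\sqrt{d/m}$\\
$1/3\le\gamma<1/2$ & $\sqrt{d\log(em/d)/m}$ & $d\log(em/d)/m$\\
$\gamma=1/2$ & $0$ & $0$\\
$1/2<\gamma<1$ & $\sqrt{d\log(em/d)/m}$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
The PAC-Bayes term of \eqref{eq:old} and the hypothesis on $\LD$ come from Foret et al.\ \cite{sam}. Norton and Royset \cite{drm} study $\LS^{SAM}$ under the name diametrical risk and bound $\LD-\LS^{SAM}$ by covering the parameter space. We use that idea to localize to small balls, and the case $\gamma\ge1/2$ needs nothing more. For fixed $\gamma<1/3$, the upper rate $\sqrt{d/m}$ is classical. What is new in Table~\ref{tab:rates} is the threshold $1/3$, the fast rate from there on, and the tightness of the whole table.

Our proof passes through a Gaussian comparison for expected maxima. Talagrand \cite{tal} and Sharma \cite{sharma} proved such comparisons with errors that grow with the number of summands. Gaussian approximation under arbitrary covariance has recently been sharpened by Gao and Zhang \cite{gz}, Lopes and Masini \cite{lm}, and Chernozhukov et al.\ \cite{cckk}. In particular, Gao and Zhang use convexity to control Gaussian averages of derivatives of softmax weights. Lemma~\ref{lem:gauss} belongs to this line of work and we claim no novelty for it. We prove it in the form we need.

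On the optimization side, Si and Yun \cite{sy} showed that stochastic SAM with a constant radius has an error floor. Khanh et al.\ \cite{khanh} proved asymptotic convergence results for deterministic convex SAM. Schliserman et al.\ \cite{svk} obtained an $O(\rho^2)$ floor in function value for full-batch SAM on realizable smooth convex problems. These results concern $\gamma=1/2$. Theorem~\ref{th:regret} builds on online gradient descent \cite{zink}, the view of a shifted gradient as an inexact oracle \cite{dgn}, and a summation by parts for momentum as in \cite{alac}.

\section{Preliminary}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $u_+=\max\{u,0\}$, $[N]=\{1,\dots,N\}$, and $\partial_{\bm v}$ for the derivative along $\bm v$. Logarithms are natural unless a base is shown, and act on vectors entrywise.

Let $\mathcal H=\{h_{\w}:\w\in\R^n\}$ be a class of maps from $\mathcal X$ to $\{0,1\}$. As in \cite{wsam}, no regularity in $\w$ is assumed. The error set of $\w$ is $E_{\w}=\{(\bm x,y):h_{\w}(\bm x)\ne y\}$. The sample $\mathcal S$ consists of $m$ independent draws from a distribution $\mathcal D$, and $\PS$ is its empirical measure. Thus $\LD(\w)=\mathcal D(E_{\w})$ and $\LS(\w)=\PS(E_{\w})$. We make the usual assumption that all suprema below are measurable.

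\subsection{Standard Tools}
Let $\mathrm{VCdim}(\mathcal H)\le d$ with $1\le d\le m$. The error sets then also have VC dimension at most $d$. We use the following facts.
\begin{enumerate}
\item[(F1)] (Sauer; see \cite{uml}.) The error sets have at most $(em/d)^d$ traces on any $m$ points.
\item[(F2)] (Haussler \cite{haussler}.) For $0<\varepsilon\le1$, a family of error sets with pairwise distances $\mathcal D(E\triangle E')>\varepsilon$ has at most $e(d+1)(2e/\varepsilon)^d$ members.
\item[(F3)] (See \cite{versh}.) $\E\sup_{\w}|\LS(\w)-\LD(\w)|\le C_0\sqrt{d/m}$ for an absolute constant $C_0$.
\item[(F4)] (Symmetrization and Massart's lemma; see \cite{uml}.) If a family of sets $F$ has at most $e^K$ traces on any $m$ points, then $\E\sup_F(\PS(F)-\mathcal D(F))\le2\,\E\sqrt{2K\sup_F\PS(F)/m}$.
\item[(F5)] (McDiarmid; see \cite{uml}.) If replacing one example changes $\Delta(\mathcal S)$ by at most $1/m$, then $\Delta\le\E\Delta+\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$.
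\item[(F6)] (Pr\'ekopa \cite{prek}.) Integrating a log-concave function over some of its variables gives a log-concave function of the others.
\end{enumerate}

\section{Algorithm}
\subsection{Details of WSAM}
We consider the decoupled algorithm of \cite{wsam} with momentum $\mu\in[0,1)$. Let $\Pi$ be the projection onto a closed convex set $\mathcal W$, possibly $\R^n$. Given losses $\ell_t$, a constant $\epsilon>0$, a point $\w_1\in\mathcal W$ and $\bm m_0=\bm0$, it computes
\begin{equation}\label{eq:alg}
\begin{aligned}
&\tilde{\bm g}_t=\nabla\ell_t(\w_t),\qquad \bm\delta_t=\rho_t\tilde{\bm g}_t/(\|\tilde{\bm g}_t\|+\epsilon),\qquad \bm g_t=\nabla\ell_t(\w_t+\bm\delta_t),\\
&\bm m_t=\mu\bm m_{t-1}+\tilde{\bm g}_t,\qquad \bm u_t=\bm m_t+\lambda(\bm g_t-\tilde{\bm g}_t),\qquad \w_{t+1}=\Pi(\w_t-\alpha_t\bm u_t).
\end{aligned}
\end{equation}
The analysis in \cite{wsam} covers $\mu=0$. Momentum amplifies the plain gradient but not the sharpness term, so the effective weight is $\nu=(1-\mu)\lambda$. Indeed,
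\begin{equation}\label{eq:h}
\bm h_t:=\tilde{\bm g}_t+\nu(\bm g_t-\tilde{\bm g}_t)=(1-\mu)\bm u_t+\mu(\bm m_t-\bm m_{t-1}).
\end{equation}

\subsection{Toy Example}\label{sec:toy}
Random labels show where the value $1/3$ comes from. Let the instance be uniform on $[d]$ and let the label be an independent fair bit, so that $\LD\equiv1/2$. Assign all $2^d$ labelings of $[d]$ to parameters in the ball of radius $\rho/2$ about the origin. Let $W_i$ be the number of examples $(i,1)$ minus the number of examples $(i,0)$, and put $W=\frac1{2m}\sum_i|W_i|$.

The best labeling has training loss $1/2-W$. Its complement is the worst one, and has training loss $1/2+W$. At the parameter $\hat\w$ of the best labeling, therefore,
\begin{equation}\label{eq:toy}
\LD(\hat\w)-\LS^{WSAM}(\hat\w)=(1-2\lambda)W=\frac{1-3\gamma}{1-\gamma}\,W.
\end{equation}
With $r=m/d\ge1$ we have $\E W_i^2=r$ and $\E W_i^4\le r+3r^2\le4r^2$. H\"older's inequality gives $\E|W_i|\ge(\E W_i^2)^{3/2}(\E W_i^4)^{-1/2}\ge\sqrt r/2$, so
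\begin{equation}\label{eq:W}
\E W\ge\tfrac14\sqrt{d/m}.
\end{equation}
Here the cancellation at $\gamma=1/3$ is exact because the class is closed under complements. A general class has no such symmetry. Section~\ref{sec:gen} shows that its absence costs only $O(d\log(em/d)/m)$.

\section{Theoretical Analysis}
\subsection{Convergence of WSAM}
We begin with the regret bound, which is independent of the later subsections.

\begin{theorem}[Regret in convex settings]\label{th:regret}
Let each $\ell_t$ be convex with $\eta$-Lipschitz gradient, and run \eqref{eq:alg} with $\alpha_t=\alpha/\sqrt t$. Let $\w^*\in\mathcal W$, and suppose that $\|\w_t-\w^*\|\le D$ and $\|\bm g_t\|,\|\tilde{\bm g}_t\|\le G$ for all $t$. Then
\[
\sum_{t=1}^T\big(\ell_t(\w_t)-\ell_t(\w^*)\big)\le C_1\sqrt T+C_2+\sum_{t=1}^T\Phi(\rho_t),\qquad
\Phi(\rho)=\begin{cases}\dfrac{\nu}{2-\nu}\,\dfrac{\eta\rho^2}{2},&\nu\le1,\\[2ex]\dfrac{\eta\rho^2}{2}+(\nu-1)\eta\rho D,&\nu>1,\end{cases}
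\]
with
\[
C_1=\frac{(1-\mu)D^2}{2\alpha}+(1-\mu)\alpha P^2+\frac{2\alpha\mu GP}{1-\mu},\quad
C_2=\frac{\mu GD}{1-\mu},\quad
P=\Big(\frac{\mu}{1-\mu}+|1-\lambda|+\lambda\Big)G.
\]
Conversely, let $\rho_t\equiv\rho\le D$, $\mathcal W=\R$ and $\varepsilon>0$. There are losses and a point $w^*$ that satisfy these hypotheses for some finite $G$, and for which the regret is at least $(\Phi(\rho)-\varepsilon)T$ for all large $T$.
\end{theorem}

\begin{proof}
\emph{One step.} Fix $t$. Let $\phi(\bm z)=\ell_t(\w_t+\bm z)-\ell_t(\w_t)-\langle\tilde{\bm g}_t,\bm z\rangle$ and $\bm e=\bm g_t-\tilde{\bm g}_t=\nabla\phi(\bm\delta_t)$. For $\bm z=\w^*-\w_t$,
\begin{equation}\label{eq:one}
\ell_t(\w_t)-\ell_t(\w^*)-\langle\bm h_t,\w_t-\w^*\rangle=\nu\langle\bm e,\bm z\rangle-\phi(\bm z).
\end{equation}
The convex conjugate $\phi^*$ is $1/\eta$-strongly convex, vanishes at $\bm0$, and has the subgradient $\bm\delta_t$ at $\bm e$. Hence $\phi^*(\bm e)\le\rho_t\|\bm e\|-\|\bm e\|^2/(2\eta)\le\eta\rho_t^2/2$. If $\nu\le1$, the right side of \eqref{eq:one} is at most
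\[
\phi^*(\nu\bm e)\le\nu\phi^*(\bm e)-\frac{\nu(1-\nu)}{2\eta}\|\bm e\|^2\le\nu\rho_t\|\bm e\|-\frac{\nu(2-\nu)}{2\eta}\|\bm e\|^2\le\Phi(\rho_t).
\]
If $\nu>1$, it is at most $\phi^*(\bm e)+(\nu-1)\|\bm e\|D\le\Phi(\rho_t)$, because $\|\bm e\|\le\eta\rho_t$.

\emph{Summation.} We have $\|\bm m_t\|\le G/(1-\mu)$, $\|\bm u_t\|\le P$ and $\sum_{t\le T}\alpha_t\le2\alpha\sqrt T$. Since $\Pi$ is nonexpansive,
\[
\sum_{t=1}^T\langle\bm u_t,\w_t-\w^*\rangle\le\sum_{t=1}^T\Big(\frac{\|\w_t-\w^*\|^2-\|\w_{t+1}-\w^*\|^2}{2\alpha_t}+\frac{\alpha_tP^2}{2}\Big)\le\Big(\frac{D^2}{2\alpha}+\alpha P^2\Big)\sqrt T.
\]
Summation by parts gives
\[
\sum_{t=1}^T\langle\bm m_t-\bm m_{t-1},\w_t-\w^*\rangle=\langle\bm m_T,\w_T-\w^*\rangle+\sum_{t<T}\langle\bm m_t,\w_t-\w_{t+1}\rangle\le\frac{G(D+2\alpha P\sqrt T)}{1-\mu}.
\]
Together with \eqref{eq:h} and \eqref{eq:one}, these inequalities prove the upper bound.

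\emph{Converse.} Put $r=\rho/(2-\min\{\nu,1\})$. Define a convex $\eta$-smooth function by $\psi(0)=0$ and $\psi'(z)=\eta\min\{(z-\rho+r)_+,r\}$. Direct substitution shows that $\nu\psi'(\rho)z-\psi(z)=\Phi(\rho)$ at $z=r$ if $\nu\le1$, and at $z=D$ if $\nu>1$. By continuity we can fix $z\in(0,D)$ and a large $\beta>0$ such that $f(x)=\beta x+\psi(x)$ and $h=\beta+\nu\psi'(\rho\beta/(\beta+\epsilon))$ satisfy
\[
hz-f(z)\ge\Phi(\rho)-\varepsilon/2.
\]

Let $w^*=w_1+z$, and use the zero loss before a time $t_0$. From $t_0$ on, repeat a block of $k$ rounds with $\ell_t(w)=f(w-w_t)$ followed by one round with $\ell_t(w)=-khw$. The algorithm is deterministic, so this sequence can be fixed in advance. In each block, $h_t$ equals $h$ for $k$ rounds and then $-kh$. By \eqref{eq:h}, the partial sums of $u_t$ are bounded independently of $t_0$. Abel summation then gives $\sup_t|w_t-w_1|=O(\alpha_{t_0})$.

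For large $t_0$ we thus have $|w_t-w^*|\le D$. Each block contributes $k(hz-f(z))+O(\alpha_{t_0})$ to the regret in $k+1$ rounds. Choose first $k$ and then $t_0$ large.
\end{proof}

For $\mu=0$ and $D=\sqrt nD_\infty$, the bound in \cite{wsam} has $\lambda\eta\rho_tD$ in place of $\Phi(\rho_t)$. That quantity is strictly larger whenever $\gamma>0$ and $0<\rho_t\le D$. The linear term of $\Phi$ is absent exactly when $\gamma\le1/(2-\mu)$. In that range, $\rho_t=\rho t^{-1/4}$ already gives regret $O(\sqrt T)$, whereas \cite{wsam} takes $\rho_t=\rho t^{-1/2}$.

\subsection{Generalization of WSAM}\label{sec:gen}
The next lemma replaces the symmetry of the toy example. Its error does not depend on $m$, on the offsets, or on the covariance.

\begin{lemma}\label{lem:gauss}
Let $\bm X,\bm X_1,\bm X_2,\dots$ be i.i.d.\ centered random vectors in $[-1,1]^N$, and let $\bm U_k=\sum_{i\le k}\bm X_i$. Let $\bm Z$ be a centered Gaussian vector with the covariance of $\bm X$. For every $\bm a\in\R^N$ and $m\ge1$,
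\[
\big|\E\max_j(a_j+U_{m,j})-\E\max_j(a_j+\sqrt m\,Z_j)\big|\le24\log N.
\]
Consequently, $\E\max_j(a_j-U_{m,j})\le\E\max_j(a_j+U_{m,j})+48\log N$.
\end{lemma}

\begin{proof}
The second claim follows by applying the first to $\bm X$ and to $-\bm X$. For the first we may assume $N\ge2$. Put $K=\log N$ and $\theta=1/20$, and for $s\ge0$ define
\[
\Psi(\bm y)=\frac1\theta\log\sum_je^{\theta y_j},\qquad\Psi_s(\bm y)=\E\Psi(\bm y+\sqrt s\bm Z),\qquad\bm p=\nabla\Psi_s,\qquad H=\nabla^2\Psi_s.
\]
Then $\max_jy_j\le\Psi(\bm y)\le\max_jy_j+20K$.

\emph{Step 1: a Taylor estimate.} The weights $\pi_j=\partial_j\Psi=e^{\theta(y_j-\Psi)}$ are positive, sum to one, and are log-concave because $\Psi$ is convex. By (F6), the $p_j$ have the same three properties. From $\nabla^2\Psi=\theta(\mathrm{diag}(\bm\pi)-\bm\pi\bm\pi^T)$ we get
\begin{equation}\label{eq:hess}
0\preceq H\preceq\theta\,\mathrm{diag}(\bm p),\qquad|\partial_{\bm v}\log p_j|\le2\theta\|\bm v\|_\infty.
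\end{equation}
Fix $\bm v$, and let a prime denote $\partial_{\bm v}$. Put $\beta_j=(\log p_j)'$ and $I_{\bm v}=\sum_jp_j\beta_j^2$. Differentiating $\sum_jp_j=1$ twice gives $\sum_jp_j\beta_j=0$ and $\sum_jp_j(\beta_j^2+\beta_j')=0$. Log-concavity gives $\beta_j'\le0$, so $\sum_jp_j|\beta_j'|=I_{\bm v}$. Therefore
\[
|\Psi_s'''|=\Big|\sum_jv_jp_j(\beta_j^2+\beta_j')\Big|\le2\|\bm v\|_\infty I_{\bm v},\qquad
|I_{\bm v}'|=\Big|\sum_jp_j(\beta_j^3+2\beta_j\beta_j')\Big|\le6\theta\|\bm v\|_\infty I_{\bm v}.
\]
Gr\"onwall's inequality and Taylor's formula now give, with $\bm p,H,I_{\bm v}$ evaluated at $\bm z$,
\begin{equation}\label{eq:taylor}
\big|\Psi_s(\bm z+\bm v)-\Psi_s(\bm z)-\langle\bm p,\bm v\rangle-\tfrac12\bm v^TH\bm v\big|\le\tfrac13\|\bm v\|_\infty e^{6\theta\|\bm v\|_\infty}I_{\bm v}.
\end{equation}

\emph{Step 2: two potentials.} For $\sigma\in\{+1,-1\}$ and a positive probability vector $\bm q$, let $F_s^\sigma(\bm y,\bm q)=\Psi_s(\bm y-2\sigma\log\bm q)$. Define
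\[
V_s^+(\bm y)=\min_{\bm q}F_s^+(\bm y,\bm q),\qquad V_s^-(\bm y)=\max_{\bm q}F_s^-(\bm y,\bm q).
\]
Both extrema are attained at positive vectors. Indeed, $F_s^+$ tends to infinity at the boundary of the simplex. The function $F_s^-=\theta^{-1}\E\log\sum_jq_j^{2\theta}e^{\theta(y_j+\sqrt sZ_j)}$ extends continuously to the boundary. There, moving a small mass $t$ to an empty coordinate gains at least a multiple of $t^{2\theta}$ and loses $O(t)$, and $2\theta<1$.

Monotonicity of $\Psi_s$ and the choice of uniform $\bm q$ give
\begin{equation}\label{eq:sandwich}
\Psi_s-2K\le V_s^-\le\Psi_s\le V_s^+\le\Psi_s+2K.
\end{equation}
Fix $\sigma,s,\bm y$ and an optimal $\bm q$. Put $\bm z=\bm y-2\sigma\log\bm q$, and evaluate $\bm p$ and $H$ at $\bm z$. The first-order condition says that $p_j/q_j$ does not depend on $j$, so $\bm p=\bm q$.

By the heat equation, $\partial_s\Psi_s=\frac12\E[\bm X^T\nabla^2\Psi_s\bm X]\in[0,\theta/2]$ at every point. Hence $s\mapsto V_s^\sigma(\bm y)$ is Lipschitz. It touches $s\mapsto F_s^\sigma(\bm y,\bm q)$ from one side, so wherever it is differentiable,
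\begin{equation}\label{eq:envelope}
\partial_sV_s^\sigma(\bm y)=\tfrac12\E[\bm X^TH\bm X].
\end{equation}

\emph{Step 3: one jump.} Given $\bm X$, put $Q=\mathrm{diag}(\bm p)^{-1}H$ and
\[
\bm b=Q\bm X,\qquad I=\sum_jp_jb_j^2,\qquad\zeta=\log\sum_jp_je^{b_j},\qquad\hat q_j=p_je^{b_j-\zeta},\qquad\bm v=\bm X-2\sigma\bm b.
\]
Then $\hat{\bm q}$ is a probability vector. Since $\bm p=\bm q$, we have $F_s^\sigma(\bm y+\bm X,\hat{\bm q})=\Psi_s(\bm z+\bm v)+2\sigma\zeta$.

As $b_j=\partial_{\bm X}\log p_j$, Step 1 gives $\langle\bm p,\bm b\rangle=0$ and $\|\bm b\|_\infty\le0.1$. It follows that $\|\bm v\|_\infty\le1.2$ and
\[
0\le\zeta\le\sum_jp_j(e^{b_j}-1-b_j)\le0.55I.
\]
By \eqref{eq:hess}, $Q$ is self-adjoint on $L^2(\bm p)$ with spectrum in $[0,\theta]$. Hence $I_{\bm v}=\|\bm b-2\sigma Q\bm b\|_{L^2(\bm p)}^2\le1.21I$, and the right side of \eqref{eq:taylor} is at most $0.4\,e^{0.36}\cdot1.21I\le0.7I$. Also $\bm b^TH\bm X=I$, so
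\[
\tfrac12\bm v^TH\bm v=\tfrac12\bm X^TH\bm X-2\sigma I+2\bm b^TH\bm b,\qquad0\le2\bm b^TH\bm b\le0.1I.
\]
Since $\sigma V_s^\sigma(\bm y+\bm X)\le\sigma F_s^\sigma(\bm y+\bm X,\hat{\bm q})$, these estimates yield
\[
\sigma\Big(V_s^\sigma(\bm y+\bm X)-V_s^\sigma(\bm y)-\langle\bm p,\bm X\rangle-\tfrac12\bm X^TH\bm X\Big)\le(-2+0.1+0.7+1.1)I\le0.
\]
Take expectations and use \eqref{eq:envelope}. For each $\bm y$ and almost every $s$,
\begin{equation}\label{eq:drift}
\sigma\big(\E V_s^\sigma(\bm y+\bm X)-V_s^\sigma(\bm y)-\partial_sV_s^\sigma(\bm y)\big)\le0.
\end{equation}

\emph{Step 4: summing the jumps.} Let $\tau(t)$ be an independent Poisson process of rate one, and let $\bm Y_t=\bm a+\bm U_{\tau(t)}$. The process $V_{m-t}^\sigma(\bm Y_t)$ has bounded jumps and is Lipschitz between them. Its drift is the bracket in \eqref{eq:drift} at $(s,\bm y)=(m-t,\bm Y_t)$. Integrating over $[0,m]$ gives $\E V_0^+(\bm Y_m)\le V_m^+(\bm a)$ and $\E V_0^-(\bm Y_m)\ge V_m^-(\bm a)$. With $M_k=\E\max_j(a_j+U_{k,j})$, we obtain from \eqref{eq:sandwich}
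\[
\big|\E M_{\tau(m)}-\E\max_j(a_j+\sqrt m\,Z_j)\big|\le22K.
\]

It remains to replace $\tau(m)$ by $m$. For $k<l$ we have $\E[\bm U_l\mid\bm U_k]=\bm U_k$ and $\E[\bm U_k\mid\bm U_l]=\frac kl\bm U_l$. Jensen's inequality and the sub-Gaussian bound $\E\max_jU_{l,j}\le\sqrt{2lK}$ give
\[
M_l\ge M_k\ge\E\max_j\big(a_j+\tfrac klU_{l,j}\big)\ge M_l-(l-k)\sqrt{2K/l}.
\]
Hence $|\E M_{\tau(m)}-M_m|\le\E|\tau(m)-m|\sqrt{2K/m}\le\sqrt{2K}\le2K$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Generalization]\label{th:gen}
There is an absolute constant $C$ with the following property. Let $\mathrm{VCdim}(\mathcal H)\le d$ with $1\le d\le m$. Let $\rho>0$, $\gamma\in[0,1)$ and $\delta\in(0,1)$, and let $\mathcal D$ be any distribution. With probability at least $1-\delta$, every $\w\in\R^n$ satisfies
\[
\LD(\w)\le\LS^{WSAM}(\w)+C\,\frac{(1-3\gamma)_+}{1-\gamma}\sqrt{\frac dm}+C\,\frac{(1-2\gamma)_+}{1-\gamma}\,\frac{C_3}{m}+\sqrt{\frac{C_4+\log(4/\delta)}{m}},
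\]
with
\[
C_3=d\log(em/d),\qquad C_4=\min\big\{Cd,\ n\log(1+16\|\w\|^2/\rho^2)\big\}.
\]
\end{theorem}

\begin{proof}
The two fractions involving $\gamma$ equal $(1-2\lambda)_+$ and $(1-\lambda)_+$. The sharpness is nonnegative, so the case $\lambda>1$ follows from $\lambda=1$. Assume $\lambda\le1$.

For a ball $A$ of radius $\rho/2$, define
\[
\Delta_A=\sup_{\w\in A}\big[\LD(\w)-(1-\lambda)\LS(\w)\big]-\lambda\sup_{\w\in A}\LS(\w).
\]
Every $\w\in A$ has $\LS^{SAM}(\w)\ge\sup_A\LS$, and therefore $\LD(\w)-\LS^{WSAM}(\w)\le\Delta_A$. We claim that
\begin{equation}\label{eq:cell}
\E\Delta_A\le\xi:=C_0(1-2\lambda)_+\sqrt{d/m}+213(1-\lambda)C_3/m.
\end{equation}
For $\lambda=1$ this says $\sup_A\LD\le\E\sup_A\LS$, which is Jensen's inequality. Steps 1 and 2 treat $\lambda<1$.

\emph{Step 1: reduction to a finite class.} Give $A$ the pseudometric $\mathcal D(E_{\w}\triangle E_{\w'})$ and take a maximal $d/m$-separated subset. By (F2), this splits $A$ into $N$ parts of diameter at most $2d/m$, where
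\[
\log N\le1+\log(d+1)+d\log(2em/d)\le4C_3.
\]
In part $j$ choose a point $\w^j$ at which $\LD$ is within $(1-\lambda)C_3/m$ of its supremum over that part. These choices do not depend on $\mathcal S$.

Let $j(\w)$ be the index of the part containing $\w$, and put
\[
R=\E\sup_{\w\in A}\PS\big(E_{\w}\triangle E_{\w^{j(\w)}}\big).
\]
These symmetric differences have probability at most $2d/m$. By (F1) they have at most $e^{2C_3}$ traces on $m$ points. So (F4) and Jensen's inequality give $R\le2C_3/m+4\sqrt{RC_3/m}$, whence $R\le(2+\sqrt6)^2C_3/m\le20C_3/m$. It follows that
\begin{equation}\label{eq:finite}
\E\Delta_A\le\E\max_j\big[\LD(\w^j)-(1-\lambda)\LS(\w^j)\big]-\lambda\,\E\max_j\LS(\w^j)+21(1-\lambda)C_3/m.
\end{equation}

\emph{Step 2: cancellation.} The vector with entries $U_j=m(\LS(\w^j)-\LD(\w^j))$ is a sum of $m$ i.i.d.\ centered vectors in $[-1,1]^N$. Put
\[
c=\frac{\lambda}{1-\lambda},\qquad a_j=c\,m\LD(\w^j),\qquad M(t)=\E\max_j(a_j+tU_j).
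\]
The two maxima in \eqref{eq:finite} have the same offsets, because
\[
\LD(\w^j)-(1-\lambda)\LS(\w^j)=\frac{1-\lambda}{m}(a_j-U_j),\qquad\lambda\LS(\w^j)=\frac{1-\lambda}{m}(a_j+cU_j).
\]
Thus $\E\Delta_A\le\frac{1-\lambda}{m}\big(M(-1)-M(c)+21C_3\big)$. Lemma~\ref{lem:gauss} gives $M(-1)\le M(1)+192C_3$.

The function $M$ is convex, and by Jensen's inequality it is minimized at $0$. So $M(1)\le M(c)$ when $c\ge1$. When $c<1$, (F3) gives
\[
M(1)\le M(c)+(1-c)\,\E\max_jU_j\le M(c)+(1-c)C_0\sqrt{dm}.
\]
Since $(1-\lambda)(1-c)=1-2\lambda$, this proves \eqref{eq:cell}.

\emph{Step 3: all parameters at once.} Replacing one example changes $\Delta_A$ by at most $(1-\lambda)/m+\lambda/m=1/m$, so (F5) applies. For $i\ge0$, cover $\{\|\w\|\le2^{i-1}\rho\}$ by $N_i$ balls of radius $\rho/2$. We can take $N_0=1$ and, by the usual volume bound, $N_i\le(1+2^{i+1})^n$. Apply (F5) to each ball of the $i$-th cover with failure probability $\delta2^{-i-2}/N_i$. These probabilities sum to $\delta/2$.

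Given $\w$, take the least $i$ with $\|\w\|\le2^{i-1}\rho$. If $i\ge1$, then $2^{i+1}<8\|\w\|/\rho\le16\|\w\|^2/\rho^2$. In all cases $\log(2^iN_i)\le2n\log(1+16\|\w\|^2/\rho^2)$. Hence, with probability at least $1-\delta/2$, all $\w$ satisfy
\[
\LD(\w)-\LS^{WSAM}(\w)\le\xi+\sqrt{\frac{n\log(1+16\|\w\|^2/\rho^2)+\log(4/\delta)}{m}}.
\]
Finally, $\LS^{WSAM}\ge\LS$. By (F3) and (F5), with probability at least $1-\delta/2$ the left side is also at most $\sqrt{(2C_0^2d+\log(2/\delta))/m}$ for all $\w$. The smaller of the two bounds gives the theorem.
\end{proof}

To compare with \eqref{eq:old}, note that $C_3\le m$. So the two VC terms of Theorem~\ref{th:gen} are at most an absolute multiple of the first term of \eqref{eq:old}. The last term is at most an absolute multiple of the first term of \eqref{eq:old} if $\lambda\le1/2$, and of the second if $\lambda\ge1/2$.

\subsection{Tightness of the Generalization Bound}
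For $B>0$, define the worst-case gap
\[
\Gamma_\gamma=\sup_{\mathcal H,\mathcal D}\ \E\sup_{\|\w\|\le B}\big(\LD(\w)-\LS^{WSAM}(\w)\big).
\]
The outer supremum runs over all distributions and all classes indexed by $\R^n$ with VC dimension at most $d$.

\begin{theorem}[Lower bounds]\label{th:lower}
Let $1\le d\le m$, $B\ge4\rho$ and $k=\min\{d,\,n\log(B/\rho)\}$. Then
\begin{align*}
\text{\rm(a)}\quad&\Gamma_\gamma\ge\frac{1-2\lambda}{4}\sqrt{\frac dm}&&\text{for }\gamma<1/3,\\
\text{\rm(b)}\quad&\Gamma_\gamma\ge\frac{1-\lambda}{12\log(64/(1-\lambda))}\cdot\frac{d\log(em/d)}{m}&&\text{for }\gamma<1/2,\\
\text{\rm(c)}\quad&\Gamma_\gamma\ge\frac18\sqrt{\frac km}&&\text{for all }\gamma\in[0,1).
\end{align*}
\end{theorem}

\begin{proof}
Each construction uses a finite class. Parameters that are not mentioned are assigned one fixed member of it. Part (a) follows from \eqref{eq:toy} and \eqref{eq:W}.

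(b) We use a class whose fluctuations are skewed. Put
\[
r=\frac md,\qquad a=\frac{1-\lambda}{4},\qquad b=\max\Big\{1,\Big\lfloor\frac{\log r}{\log(16/a)}\Big\rfloor\Big\},\qquad J=\Big\lceil\frac{r}{ab}\Big\rceil.
\]
Then $b\le r$ and $J\le2r/(ab)$. Let the instance be uniform on a grid with $d$ rows and $J$ columns, and let the label always be $1$. A classifier selects one point in each row and predicts $1$ exactly on the selected points. No two points of a row can both receive the prediction $1$, so the VC dimension is at most $d$. Assign these classifiers to parameters of norm at most $B$.

Let $T_i$ be the largest number of examples at a single point of row $i$. We have $\LD\equiv1-1/J$, $\LS^{SAM}\le1$ and $\min\LS=1-\frac1m\sum_iT_i$. Therefore
\begin{equation}\label{eq:skew}
\Gamma_\gamma\ge\frac{(1-\lambda)\E T_1}{r}-\frac1J\ge\frac{a(4\,\E T_1-b)}{r}.
\end{equation}

We show that $\Pr(T_1\ge b)\ge1/2$. For $b=1$ this probability is $1-(1-1/d)^m\ge1-1/e$. For $b\ge2$, split the sample into $b$ blocks of size at least $m/(2b)$. A given grid point has mass $1/(dJ)\ge ab/(2m)$, so each block hits it with probability at least $1-e^{-a/4}\ge a/8$. The number $Y$ of points in the first row that carry at least $b$ examples thus satisfies
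\[
\E Y\ge J(a/8)^b\ge r(a/16)^b\ge1.
\]
Multinomial counts are negatively associated \cite{jp}, so the indicators summed in $Y$ have nonpositive covariances. Hence $\E Y^2\le(\E Y)^2+\E Y$, and $\Pr(Y>0)\ge(\E Y)^2/\E Y^2\ge1/2$.

Now \eqref{eq:skew} gives $\Gamma_\gamma\ge ab/r$. Since $\max\{1,\lfloor x\rfloor\}\ge(1+x)/3$ for $x\ge0$, we have $b\ge\log(er)/(3\log(16/a))$, which proves (b).

(c) By a volume comparison, the ball of radius $B$ contains at least $(B/(2\rho))^n$ points at pairwise distances greater than $2\rho$. Let $d'=\min\{d,\lfloor n\log_2(B/(2\rho))\rfloor\}$. Because $B\ge4\rho$, we have $d'\ge\max\{1,k/4\}$.

Use the distribution of Section~\ref{sec:toy} on $[d']$. Assign each of the $2^{d'}$ labelings to the whole closed $\rho$-ball around its own separated point. The sharpness vanishes at these centers. So \eqref{eq:W}, with $d'$ in place of $d$, gives $\Gamma_\gamma\ge\frac14\sqrt{d'/m}\ge\frac18\sqrt{k/m}$.
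\end{proof}

\begin{corollary}\label{cor:rates}
Under the hypotheses of Theorem~\ref{th:lower}, up to factors that depend only on $\gamma$,
\[
\Gamma_\gamma\asymp\begin{cases}
\sqrt{d/m},&0\le\gamma<1/3,\\[0.5ex]
\sqrt{k/m}+d\log(em/d)/m,&1/3\le\gamma<1/2,\\[0.5ex]
\sqrt{k/m},&1/2\le\gamma<1.
\end{cases}
\]
\end{corollary}

\begin{proof}
Theorem~\ref{th:lower} gives the lower bounds. For the upper bounds, note that $k\ge1$ and that $C_4=O(k)$ when $\|\w\|\le B$, and integrate the tail bound of Theorem~\ref{th:gen} over $\delta$.
\end{proof}

The regimes differ when $d$ is large compared with $n\log(B/\rho)$. The VC dimension can exceed the number of parameters for standard models: for ReLU networks it can do so by a factor of the order of the depth \cite{bhlm}. The lower bounds use arbitrary parametrizations, as the setting of \cite{wsam} allows. They do not exclude better bounds for a particular architecture.

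\section{Conclusion}
We determined the order of the worst-case generalization gap of the WSAM loss for every weight, with no hypothesis on the population loss. Half of SAM's sharpness weight, $\gamma=1/3$, is necessary and sufficient to turn the VC term into a fast rate. The full weight, $\gamma=1/2$, is necessary and sufficient to remove it. For smooth convex losses, the cost of a constant radius stays quadratic exactly as long as the effective weight is at most SAM's. Without momentum, the range $1/3\le\gamma\le1/2$ therefore has both advantages. We have not addressed convergence at a constant radius for non-convex losses.

\end{document}
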